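# Optimal and nearly optimal convergence radii for two higher order methods under a Hölder condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest ball on which two three-step methods of Cordero, Hueso, Martínez and Torregrosa converge for all operators whose first derivative satisfies Hölder and center-Hölder conditions with given constants. For the fifth-order method we obtain, in every Banach space, a radius that is at least 6/11 of the optimal one, whatever the exponent and the constants. With equal constants, the radius of Sharma and Parhi is exponentially smaller as the exponent tends to zero. We prove that such a loss is unavoidable if the Hölder condition is used only along rays from the solution. On the real line we determine the optimal radii of both methods exactly. For a Lipschitz derivative with both constants equal to $k$, the optimal radius of the fifth-order method lies in $[0.609/k,\,0.63/k]$ over Banach spaces and in $[0.64/k,\,2/(3k)]$ over Hilbert spaces. In this case we also find its exact worst-case asymptotic error constant over Banach spaces.

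**Key Words and Phrases:** Banach space, local convergence, iterative methods, Hölder continuity condition, optimal radius.

**2020 Mathematics Subject Classification:** 47H99, 49M15, 65J15, 65G99.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subseteq X$ be convex, and let $F:\Omega\to Y$ be Fréchet differentiable. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

The basic tool is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{1.2}$$

Averaging two derivatives gives the third-order scheme of Weerakoon and Fernando [15],

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2[F'(x_n)+F'(y_n)]^{-1}F(x_n). \tag{1.3}$$

Cordero et al. [4] proposed the following two methods, which have orders five and six for smooth systems:

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-2[F'(x_n)+F'(y_n)]^{-1}F(x_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n),\end{aligned} \tag{1.4}$$

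and

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-F'(x_n)^{-1}[2I-F'(y_n)F'(x_n)^{-1}]F(y_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n).\end{aligned} \tag{1.5}$$

Sharma and Parhi found a convergence ball for (1.4) under a Lipschitz condition on $F'$ [11]. In [12], the work closest to ours, they treated both methods under a Hölder condition with exponent $p$, constant $k$ and center constant $k_0$. Related schemes have been analysed under Lipschitz or $\omega$-continuity conditions and on restricted domains [1, 2, 3, 9], and their orders have been derived from assumptions on $F''$ [6]. These works give sufficient radii. We know of no published result on how close such radii are to the best possible for (1.4) or (1.5).

For Newton's method, optimal radii are classical [5, 7, 13, 14]. They can be obtained from conditions along the rays issuing from $x^*$. We show that rays are not enough for (1.4): derivatives at points on different rays must be compared.

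Our hypotheses are those of [12]. Let $\rho$ be the Newton radius defined in (2.4). We prove the following.

1. For all $p,k_0,k$ and in every nonzero Banach space, (1.4) converges on a ball of computable radius $R\ge 6\rho/11$, and no radius above $\rho$ works for all $F$ (Theorems 2.1 and 2.2). For $k_0=k$, conditions along rays cannot give more than a constant times $0.96^{1/p}\rho$ over Banach spaces (Proposition 2.1).
2. For all $p,k_0,k$, the optimal radius of (1.4) on the real line is exactly $\rho$ (Theorem 2.3). The optimal radius of (1.5) on the real line is the root of an explicit equation (Theorem 2.7).
3. For $p=1$ and $k_0=k$, the radius $R$ is within 4% of the optimum over Banach spaces, and the optimum over Hilbert spaces is strictly larger (Theorem 2.4). The worst error over Banach spaces after one step of (1.4) is asymptotic to $\frac{3+4\ln2}{64}k^3\|x_0-x^*\|^4$ (Theorem 2.5).
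4. For (1.5) we enlarge the radius of [12] in every Banach space (Theorem 2.6). The new radius is optimal when $p=1$ and $k_0=k$.

The error bounds have the exact orders $(1+p)^2$ and $(1+p)(1+2p)$.

Section 2 contains the analysis, Section 3 revisits the examples of [12], and Section 4 states what remains open.

## 2. Local convergence analysis

Write $\mathbb B(x,r)$ and $\bar{\mathbb B}(x,r)$ for open and closed balls. Fix $p\in(0,1]$ and $0<k_0\le k$, and assume that $x^*\in\Omega$ and

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in BL(Y,X), \tag{2.1}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le k_0\|x-x^*\|^p\quad\forall x\in\Omega, \tag{2.2}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le k\|x-y\|^p\quad\forall x,y\in\Omega. \tag{2.3}$$

Call $r>0$ *admissible* for a method, over a class of spaces $X$, if the following holds. For every $F$ satisfying (2.1)–(2.3) with $\bar{\mathbb B}(x^*,r)\subseteq\Omega$, and every $x_0\in\mathbb B(x^*,r)$, the method is well defined and converges to $x^*$. "Well defined" means that all points lie in $\Omega$ and all required inverses exist. The *optimal radius* is the supremum of the admissible radii.

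Both methods are unchanged if $F$ is replaced by $F'(x^*)^{-1}F(x^*+\cdot)$. In all proofs we therefore take $Y=X$, $x^*=0$ and $F'(0)=I$. One step is written $x,y,z,x^+$, with
$$u=\|x\|>0,\qquad A=F'(x),\qquad B=F'(y).$$

Define
$$d(t_1,t_2,t_3)=\min\{k\,t_3^p,\ k_0(t_1^p+t_2^p)\}.$$
This function is nondecreasing in each variable and homogeneous of degree $p$. Put

$$N=\int_0^1d(1,t,1-t)\,dt,\qquad \rho=(k_0+N)^{-1/p}. \tag{2.4}$$

Then $k_0/(1+p)\le N\le k/(1+p)$. For $0<u<k_0^{-1/p}$ let
$$\alpha=k_0u^p,\qquad m=1-\alpha,\qquad s=s(u)=\frac{Nu^{1+p}}{m},\qquad \beta=k_0s^p .$$
Note that $s(u)<u$ exactly when $u<\rho$.

**Lemma 2.1.** *Let $F$ be normalized as above and let $v,w\in\Omega$.*

*(a) If $\|v\|\le t_1$, $\|w\|\le t_2$ and $\|v-w\|\le t_3$, then $\|F'(v)-F'(w)\|\le d(t_1,t_2,t_3)$.*

*(b) $\|F'(v)v-F(v)\|\le N\|v\|^{1+p}$.*

*(c) If $u<\rho$ and $\bar{\mathbb B}(0,u)\subseteq\Omega$, then $\|y\|\le s<u$. Moreover $A$, $B$ and $(A+B)/2$ are invertible, and their inverses have norms at most $1/m$, $1/(1-\beta)$ and $1/(1-\frac{\alpha+\beta}2)$.*

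*Proof.* Part (a) combines (2.2) and (2.3). Part (b) follows from (a) and $F'(v)v-F(v)=\int_0^1(F'(v)-F'(\theta v))v\,d\theta$. Part (c) follows from (b), the identity $Ay=Ax-F(x)$ and the Banach lemma. □

The next functions adapt the classical extremal examples for Newton's method [5, 13].

**Lemma 2.2.** *For $0<u<k_0^{-1/p}$ define $f_u,\tilde f_u:\mathbb R\to\mathbb R$ by $f_u(0)=\tilde f_u(0)=0$ and*
$$f_u'(t)=m+d(u,|t|,|u-t|),\qquad \tilde f_u'(t)=f_u'(|t|).$$
*Both satisfy (2.1)–(2.3) with $x^*=0$. For both, the Newton step from $u$ leads to $-s(u)$.*

*Proof.* The minimum of two $p$-Hölder functions with constant $k$ has the same property. Also
$$k_0(u^p-|t|^p)\le d(u,|t|,|u-t|)\le k_0(u^p+|t|^p).$$
Hence $|f_u'(t)-1|\le k_0|t|^p$. Replacing $t$ by $|t|$ preserves both properties. Finally, $f_u'(u)=m$ and $f_u(u)=(m+Nu^p)u$. □

A scalar example $f$ can be placed in any Banach space $X\ne\{0\}$. Take a unit vector $\nu$ and a norm-one functional $\lambda$ with $\lambda(\nu)=1$, and set $F(v)=v+(f(\lambda(v))-\lambda(v))\nu$. The constants are preserved, and on $\mathbb R\nu$ the iterations are those of $f$.

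### 2.1. Local convergence analysis of method (1.4)

For $u\in(0,\rho]$ define
$$\gamma_1=\int_{u/2}^u d(u,t,u-t)\,dt,\quad \gamma_2=\int_0^{u/2}d(u,t,u-t)\,dt,\quad \gamma_3=\int_0^{u/2}d(s,t,s+t)\,dt,$$

$$a=\frac{\gamma_1}{1-\alpha/2},\qquad \zeta(u)=\frac{\gamma_1+\gamma_3}{1-(\alpha+\beta)/2},\qquad \xi(u)=\frac1{1-\beta}\int_0^{\zeta(u)}d\big(s,t,s-a+|t-a|\big)\,dt .$$

Since $\gamma_1+\gamma_2=ms$, we have

$$m(s-a)=\gamma_2+\frac{\alpha a}2,\qquad \Big(1-\frac{\alpha+\beta}2\Big)(\zeta-a)=\gamma_3+\frac{\beta a}2 . \tag{2.5}$$

Thus $a$, $s-a$ and $\zeta-a$ are positive, and each is nondecreasing in $u$ after division by $u^{1+p}$. Splitting the integral at $t=a$ gives

$$(1-\beta)\xi=a\int_0^1d(s,\theta a,s-\theta a)\,d\theta+(\zeta-a)\int_0^1d\big(s,a+\theta(\zeta-a),s-a+\theta(\zeta-a)\big)\,d\theta . \tag{2.6}$$

As a function of the three quantities $a$, $s-a$, $\zeta-a$, the right side is nondecreasing and homogeneous of degree $1+p$. Consequently $\zeta(u)/u^{1+p}$ and $\xi(u)/u^{(1+p)^2}$ are nondecreasing. Set

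$$R=\max\{u\in(0,\rho]:\ \zeta(u)\le u,\ \xi(u)\le u\}. \tag{2.7}$$

For $0<u<R$, the numbers $s(u)$, $\zeta(u)$ and $\xi(u)$ are all smaller than $u$. We give these functions the value $0$ at $u=0$.

**Theorem 2.1.** *Suppose that $F$ satisfies (2.1)–(2.3), that $\bar{\mathbb B}(x^*,R)\subseteq\Omega$, and that $x_0\in\mathbb B(x^*,R)$. Then method (1.4) is well defined, stays in $\mathbb B(x^*,R)$ and converges to $x^*$. With $e_n=\|x_n-x^*\|$,*
$$\|y_n-x^*\|\le s(e_n),\qquad \|z_n-x^*\|\le\zeta(e_n),\qquad e_{n+1}\le\xi(e_n)\le R\,(e_n/R)^{(1+p)^2}.$$

*Proof.* Let $u<R$. Lemma 2.1(c) gives the bound for $y$ and the required inverses. Put $P=I-A$ and $Q=I-B$, so that $\|P\|\le\alpha$ and $\|Q\|\le\beta$. Let
$$v_1=\int_{1/2}^1(A-F'(\theta x))x\,d\theta,\quad v_2=\int_0^{1/2}(A-F'(\theta x))x\,d\theta,\quad v_3=\int_0^{1/2}(B-F'(\theta x))x\,d\theta .$$
Lemma 2.1(a) gives $\|v_i\|\le\gamma_i$. The first two substeps read
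$$(I-P)y=v_1+v_2,\qquad \Big(I-\frac{P+Q}2\Big)z=v_1+v_3 .$$
Hence $\|z\|\le\zeta<u$.

The errors $y$ and $z$ share the term $v_1$. To exploit this, let $w=(I-P/2)^{-1}v_1$. Then $\|w\|\le a$ and
$$(I-P)(y-w)=v_2+\tfrac12Pw,\qquad \Big(I-\frac{P+Q}2\Big)(z-w)=v_3+\tfrac12Qw .$$
By (2.5), $\|y-w\|\le s-a$ and $\|z-w\|\le\zeta-a$.

Now integrate $F'$ along the broken line from $0$ through $w$ to $z$:
$$Bx^+=Bz-F(z)=\int_0^1(B-F'(\theta w))w\,d\theta+\int_0^1\big(B-F'(w+\theta(z-w))\big)(z-w)\,d\theta .$$
The point $\theta w$ is within $s-\theta a$ of $y$. The point $w+\theta(z-w)$ is within $s-a+\theta(\zeta-a)$ of $y$. Lemma 2.1(a) and (2.6) give $\|x^+\|\le\xi(u)$.

Finally, $\xi(u)\le\xi(R)(u/R)^{(1+p)^2}\le R(u/R)^{(1+p)^2}$. Induction completes the proof. □

**Theorem 2.2.** *For all $p\in(0,1]$ and $0<k_0\le k$, and in every Banach space $X\ne\{0\}$, the optimal radius $R^*$ of (1.4) satisfies*
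$$\tfrac6{11}\,\rho\le R\le R^*\le\rho .$$

*Proof.* Apply (1.4) to the odd function $\tilde f_\rho$, starting at $x=\rho$. Then $y=-\rho$ and $B=A$, so $z=-\rho$ and $x^+=\rho$. Thus no $r>\rho$ is admissible. By Theorem 2.1, it remains to prove $R\ge6\rho/11$.

Put $k_1=\min\{k,2^{1-p}k_0\}$ and $K=k_1/(1+p)$, and let
$$\delta(t)=d(1,t,1+t)-d(1,t,1-t),\qquad 0\le t\le1.$$
Since $1+t^p\le2^{1-p}(1+t)^p$, replacing $k$ by $k_1$ leaves the first term of $\delta$ unchanged. It does not increase the second term. Therefore $\delta(t)\le k_1[(1+t)^p-(1-t)^p]$. Integrating, and using $(3/2)^p+(1/2)^p\le2$, we get
$$\Delta_1:=\int_0^{1/2}\delta\le K\big((3/2)^p-1\big),\qquad \Delta_2:=\int_0^1\delta\le2K(2^p-1).$$

Next, $k_0(1+t^p)\ge2k_0t^{p/2}\ge k_1(4t)^{p/2}$. Hence
$$N\ge K-k_1\int_0^{1/4}\big(1-(4t)^{p/2}\big)dt=K-\frac{k_1p}{4(2+p)}\ge K-\frac{Kp}4 .$$
Also $k_0\ge k_1/2=K(1+p)/2$. It follows that $k_0+N\ge3K/2$.

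Take $u=6\rho/11$. Then $m/u^p=N+E$, where
$$E=(k_0+N)\big((11/6)^p-1\big)\ge\tfrac32K\big((11/6)^p-1\big).$$
In particular $\Delta_1<E$. Concavity of $t^p$ gives $(3/2)^p+2\cdot2^p\le3(11/6)^p$, so $\Delta_1+\Delta_2\le2E$.

Since $s\le u$, we obtain
$$\frac\zeta u\le\frac{N+\Delta_1}{N+E}<1 .$$
Using $\zeta\le u$ and $s-a+|t-a|\le s+t$, we also obtain
$$\frac\xi\zeta\le\frac{u^p}m\int_0^1d(1,\theta,1+\theta)\,d\theta=\frac{N+\Delta_2}{N+E}.$$
By the arithmetic-geometric mean inequality, the product of these two bounds is at most $1$. Thus $\xi(u)\le u$ and $R\ge u$. □

On the real line the upper bound is attained.

**Theorem 2.3.** *For $X=\mathbb R$ and all $p,k_0,k$, the optimal radius of (1.4) equals $\rho$, and $\rho$ is admissible.*

*Proof.* By reflection, assume $x=u\in(0,\rho)$. On $[-u,u]$ we have $F'\ge m>Nu^p$. Write $M(t)=F(t)/t>0$, with $M(0)=1$.

We first prove that

$$y,z\in[-u,u],\quad yz\ge0\quad\Longrightarrow\quad |z-F(z)/F'(y)|\le s<u. \tag{2.8}$$

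For this claim we may assume $y,z\ge0$. Then
$$|F'(y)z-F(z)|\le\int_0^ud(y,t,|y-t|)\,dt .$$
For $t\le y$ the integrand is at most $d(u,t,u-t)$. For $t\ge y$ it equals $d(t,y,t-y)$, which is at most $d(u,t',u-t')$ with $t'=u+y-t$. The integral is therefore at most $Nu^{1+p}$, and (2.8) follows.

With $M=M(u)$, one step of (1.4) is
$$y=u\Big(1-\frac MA\Big),\qquad z=u\Big(1-\frac{2M}{A+B}\Big),\qquad x^+=z\Big(1-\frac{M(z)}B\Big).$$
Since $0<M\le A+Nu^p<A+B$, we have $|z|<u$. If $yz\ge0$, then $|x^+|<u$ by (2.8). Two cases remain.

*Case $y<0<z$.* Here $A<M<(A+B)/2$, so $M<B$. Hence $0<F(z)/B<F(u)/B<u$, which gives $|x^+|<u$.

*Case $z<0<y$.* Here $(A+B)/2<M<A$. Thus $y<u/2$, and so $B\ge1-2^{-p}\alpha$. By (2.2), both $M$ and $M(z)$ are at most $1+\alpha/(1+p)$. We have $\alpha<k_0/(k_0+N)\le(1+p)/(2+p)$, and $3(1+p)\le(3+2p)2^p$ because $2^p\ge1+p/2$. Therefore
$$\alpha\Big(\frac1{1+p}+3\cdot2^{-p}\Big)<2 .$$
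It follows that $M<3B$ and $M(z)<3B$. Consequently $|z|<u(M-B)/(M+B)<u/2$ and $|1-M(z)/B|<2$. Again $|x^+|<u$.

The map $x\mapsto x^+$ is continuous on $(-\rho,\rho)$ and strictly decreases $|x|$ for $x\neq0$. By compactness, every orbit tends to $0$. Theorem 2.2 gives optimality. □

The next result shows that the optimal radius depends on the geometry of the space. Inequality (2.9) below is an elementary form of the interpolation inequality for functions with Lipschitz gradient [8]. Interpolation conditions are used for worst-case analysis of univariate Newton-type methods in [10].

**Theorem 2.4.** *Let $p=1$ and $k_0=k$, so that $\rho=2/(3k)$.*

*(a) We have $R\ge0.609/k$, and the optimal radius of (1.4) over all Banach spaces is at most $0.63/k$.*

*(b) Over Hilbert spaces $X$, the radius $0.64/k$ is admissible, and on this ball $\|x_{n+1}-x^*\|\le0.99\|x_n-x^*\|$.*

*Proof.* By scaling, take $k=1$.

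(a) In this case
$$s=\frac{u^2}{2(1-u)},\quad a=\frac{u^2}{8-4u},\quad \zeta=\frac{u^2/2+us}{2-u-s},\quad \xi=\frac{s^2-2(s-a)^2+(s+\zeta-2a)^2}{2(1-s)} .$$
At $u=0.609$ we find $\zeta<0.518$ and $\xi<0.599$. Hence $R\ge0.609$.

On $\mathbb R^2$ with the $\ell_1$ norm, let
$$F(v_1,v_2)=\big(v_1,\ v_2+v_1^2/2-v_1v_2-v_2^2/2\big).$$
Then $\|F'(v)-F'(w)\|=\|v-w\|$. From $x=(u,0)$ we obtain
$$y=(0,s),\qquad z=(0,-t),\qquad x^+=\Big(0,\frac{st+t^2/2}{1-s}\Big),\qquad\text{where } t=\frac{us}{2-u-s}.$$
The ratio $\|x^+\|/u$ increases on $(0,2/3]$, and $\|x^+\|>0.645$ at $u=0.63$. Given $r\in[0.63,2/3]$, take $\Omega=\bar{\mathbb B}(0,r)$ and $u$ slightly below $r$. Then $x^+\notin\Omega$. Larger $r$ are excluded by Theorem 2.2.

(b) Let $u<0.64$. Then $\|y\|\le8u/9<0.57$. Put $G(v)=F(v)-v$ and $L(v)=G(x)+G'(x)(v-x)$. For $\|v\|\le u$, Taylor's formula at $0$ and at $x$ and the parallelogram law give

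$$\|L(v)\|\le\tfrac12\|v\|^2+\tfrac12\|v-x\|^2=\tfrac14u^2+\|v-x/2\|^2 . \tag{2.9}$$

Thus $\|L\|\le u^2/2$ on $\bar{\mathbb B}(x/2,u/2)$. Since $L$ has Lipschitz constant at most $u$,

$$\|L(v)\|\le u\max\{u/2,\|v-x/2\|\}\qquad\forall v\in X. \tag{2.10}$$

The first two substeps can be written as
$$y=-L(y),\qquad 2z=-2L\Big(\frac{x+z}2\Big)-G'(y)(z-x).$$
If $\|z\|\ge u$, then (2.10) gives $2\|z\|\le(0.64+2\cdot0.57)\|z\|$, which is impossible. So $\|z\|<u$.

Put $\hat y=y/u$, $\hat z=z/u$, $\nu=-x/u$ and $t=\|\hat z\|<1$. From (2.10) and (2.9),

$$\|\hat y\|\le0.64\max\{\tfrac12,\|\hat y+\tfrac12\nu\|\},\qquad \|\hat z+\nu\|\ge\ell(t):=\frac{2t-0.32(1+t^2)}{0.57}. \tag{2.11}$$

The function $\ell(t)-t$ increases on $[0,1]$, and $\ell(0.75)>1.75$. As $\|\hat z+\nu\|\le1+t$, we get $t<0.75$.

Since $Bx^+=\int_0^1(B-F'(\theta z))z\,d\theta$ and $0.64/0.43<1.49$,
$$\|x^+\|\le1.49\,Wu,\qquad W=t\int_0^1\|\hat y-\theta\hat z\|\,d\theta .$$
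It suffices to prove $W\le0.66$. If $t\le0.56$ or $\|\hat y\|\le0.32$, this follows from $W\le t(\|\hat y\|+t/2)$.

In the remaining case, put $c=0.64^2/(2(1-0.64^2))=0.34688\ldots$. Squaring the first inequality in (2.11) gives
$$\|\hat y-c\nu\|^2\le c^2+c/2<0.543^2 .$$
The second inequality gives
$$\|c\nu-\hat z/2\|^2\le H(t):=c^2+\frac c2+\Big(\frac14+\frac c2\Big)t^2-\frac c2\,\ell(t)^2 .$$
On $[0.56,0.75]$ we have $\ell>1.22$ and $\ell'>2.6$, so $H$ decreases there. Also $H(0.56)<0.41^2$ and $H(0.66)<0.29^2$. By the Cauchy–Schwarz inequality,
$$W^2\le t^2\big(\|\hat y-\hat z/2\|^2+t^2/12\big)\le t^2\big((0.543+\sqrt{H(t)})^2+t^2/12\big).$$
The right side is below $0.412$ for $t\in[0.56,0.66]$ and below $0.417$ for $t\in[0.66,0.75]$. Both numbers are smaller than $0.66^2$. □

For small errors, the worst case over Banach spaces can be found exactly.

**Theorem 2.5.** *Let $p=1$, $k_0=k$ and $0<u<R$. Let $\mathcal E(u)$ be the supremum of $\|x_1-x^*\|$ for method (1.4), taken over all Banach spaces and all $F,x_0$ as in Theorem 2.1 with $\|x_0-x^*\|=u$. Then*
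$$\lim_{u\to0}\frac{\mathcal E(u)}{k^3u^4}=C:=\frac{3+4\ln2}{64}=0.0901\ldots$$

*Proof.* Take $k=1$. The product $tt'$ has mean $1/4$ on $[0,1]^2$, and the set $\{tt'\le c\}$ has area $c-c\ln c$. Hence
$$\frac12\int_0^1\!\!\int_0^1\Big|tt'-\frac14\Big|\,dt\,dt'=\int_0^{1/4}(c-c\ln c)\,dc=C .$$

*Upper bound.* All $O$-constants below are absolute. Fix $n$, and put $t_j=j/n$ and
$$h_j=(F'(t_jx)-F'(t_{j-1}x))x,\qquad 1\le j\le n .$$
Then $\|h_j\|\le u^2/n$ and $\sum h_j=(A-I)x$. Summation by parts gives $\sum t_jh_j=Ax-F(x)+O(u^2/n)$. Since $Ay=Ax-F(x)$ and $(A+B)(y-z)=(A-B)(x-y)$, we get
$$y=\sum t_jh_j+O(u^2/n+u^3),\qquad y-z=\sum\tfrac12h_j+O(u^3).$$

Choose a norm-one functional $\lambda$ with $\lambda(Bx^+)=\|Bx^+\|$, and set $g(v)=\lambda(F(y-v)+Bv)$. Then $g'(0)=0$, the map $g'$ is $1$-Lipschitz, and $\|Bx^+\|=g(y)-g(y-z)$. For small $u$, define $\psi(c)=g(\sum c_jh_j)$ on $(-2,2)^n$. Then
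$$\|Bx^+\|=\psi(t_1,\dots,t_n)-\psi(\tfrac12,\dots,\tfrac12)+O(u^4/n+u^5).$$

We have $\nabla\psi(0)=0$, and each $\partial_i\psi$ is Lipschitz in each variable with constant $u^4/n^2$. After mollifying, subtracting the linear part at $0$, and passing to the limit at the end, we may treat $\psi$ as smooth with $|\partial_{ij}\psi|\le u^4/n^2$. Along the path $c_j(\theta)=t_j^\theta2^{\theta-1}$, the symmetry of the Hessian gives
$$\frac d{d\theta}\psi(c(\theta))=\frac12\int_0^1\sum_{i,j}\partial_{ij}\psi(\omega c(\theta))\,\frac{d(c_ic_j)}{d\theta}\,d\omega .$$
Each product $c_ic_j$ is monotone in $\theta$. Therefore
$$\|Bx^+\|\le\frac{u^4}{2n^2}\sum_{i,j}\Big|t_it_j-\frac14\Big|+O(u^4/n+u^5).$$
Since $\|B^{-1}\|\le1+O(u^2)$, letting $u\to0$ and then $n\to\infty$ proves the upper bound.

*Lower bound.* Let $X=\mathbb R\oplus L^1[0,1]\oplus L^1([0,1]^2)$ with the sum norm. Define
$$F(b,\varphi,\phi)=\big(b,\ \varphi+T(b),\ \phi+\tfrac12\varphi\otimes\varphi\big),\qquad T(b)(t)=u(b-ut)_+ .$$
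The derivative $T'(b)=u\mathbf 1_{\{t<b/u\}}$ is $1$-Lipschitz into $L^1$ and vanishes at $b=0$. Hence (2.1)–(2.3) hold with $k_0=k=1$.

Start at $x=(u,0,0)$. The first components of $y$ and $z$ vanish, and their second components are $\varphi_y=u^2t$ and $\varphi_z=u^2(t-\frac12)$. The first two components of $x^+$ vanish, and the third is
$$\tfrac12(\varphi_y\otimes\varphi_z+\varphi_z\otimes\varphi_y-\varphi_z\otimes\varphi_z)=\tfrac12u^4\big(tt'-\tfrac14\big).$$
Thus $\|x^+\|=Cu^4$. □

### 2.2. Local convergence analysis of method (1.5)

For $u\in(0,\rho]$ define
$$\tau=\frac{d(u,s,u+s)}m,\qquad \sigma=\frac1m\int_0^1d(u,\theta s,u+\theta s)\,d\theta\le\tau,$$

$$\eta(u)=s\Big(\frac{Ns^p}m+\tau\sigma\Big),\qquad \chi(u)=\frac1{1-\beta}\int_0^{\eta(u)}d(s,t,s+t)\,dt,$$

and put $\eta(0)=\chi(0)=0$. The ratios $s/u^{1+p}$, $\tau/u^p$ and $\sigma/u^p$ are nondecreasing, and $1+3p\ge(1+p)^2$. Hence $\eta/u^{(1+p)^2}$ and $\chi/u^{(1+p)(1+2p)}$ are nondecreasing. Set
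$$R'=\max\{u\in(0,\rho]:\ \eta(u)\le u,\ \chi(u)\le u\}.$$

**Theorem 2.6.** *Suppose that $F$ satisfies (2.1)–(2.3), that $\bar{\mathbb B}(x^*,R')\subseteq\Omega$, and that $x_0\in\mathbb B(x^*,R')$. Then method (1.5) is well defined, stays in $\mathbb B(x^*,R')$ and converges to $x^*$. With $e_n=\|x_n-x^*\|$,*
$$\|y_n-x^*\|\le s(e_n),\qquad \|z_n-x^*\|\le\eta(e_n),\qquad e_{n+1}\le\chi(e_n)\le R'(e_n/R')^{(1+p)(1+2p)} .$$

*Proof.* Let $M_y=\int_0^1F'(\theta y)\,d\theta$, so that $F(y)=M_yy$. Expanding both sides verifies the identity

$$Az=(B-M_y)y+(A-B)A^{-1}(A-M_y)y. \tag{2.12}$$

By Lemma 2.1,
$$\|(B-M_y)y\|\le Ns^{1+p},\qquad \|A-B\|\le m\tau,\qquad \|A-M_y\|\le m\sigma .$$
Thus $\|z\|\le\eta(u)<u$. The identity $Bx^+=\int_0^1(B-F'(\theta z))z\,d\theta$ gives $\|x^+\|\le\chi(u)$. We conclude as in Theorem 2.1. □

Now define
$$\eta_*(u)=s\,[1+(\tau-1)(1+\sigma)].$$
If $u<\rho$ and $\tau\le1$, then $\eta_*\le s<u$. Where $\tau\ge1$, the ratio $\eta_*/u$ is strictly increasing. At $u=\rho$ we have $s=\rho$ and $\tau=d(1,1,2)/N>1$. Hence the equation $\eta_*(u)=u$ has a unique root $\rho'$ in $(0,\rho)$.

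**Theorem 2.7.** *For all $p,k_0,k$, the optimal radius of (1.5) lies in $[R',\rho']$ in every Banach space $X\ne\{0\}$. For $X=\mathbb R$ it equals $\rho'$, and $\rho'$ is admissible. If $p=1$ and $k_0=k$, then $R'=\rho'=0.4956\ldots/k$.*

*Proof.* In the scalar case, with $M(t)=F(t)/t$,
$$z=gy,\qquad g=1+\Big(\frac BA-2\Big)\frac{M(y)}A .$$
For $F=f_u$ and $x=u$ we have $y=-s$, $A=m$, $B=m(1+\tau)$ and $M(y)=m(1+\sigma)$. So $z=-\eta_*(u)$.

Take $\Omega=[-r,r]$. If $\rho'<r\le\rho$, then $z\notin\Omega$ for $u$ slightly below $r$. If $r>\rho$, then $y\notin\Omega$ for $u$ slightly below $\min\{r,k_0^{-1/p}\}$. This proves the upper bound.

Now let $F$ be any scalar function satisfying the hypotheses, and let $u<\rho'$. If $B\le2A$, then $g\le1$. Otherwise $g\le1+(\tau-1)(1+\sigma)$. On the other hand, $(2A-B)/A^2\le1/B$ gives
$$g\ge1-M(y)/B\ge-Nu^p/m>-1 .$$
Hence $|z|<u$ in all cases.

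If $g\ge0$, then $|x^+|<u$ by (2.8). If $g<0$, then $|z|\le s$, and
$$|x^+|\le\frac sm\int_0^1d(s,\theta s,s+\theta s)\,d\theta\le s\sigma .$$
For $\sigma\le1$ this is smaller than $u$. For $\sigma>1$ we have $\sigma\le\tau\le1+(\tau-1)(1+\sigma)$, so $s\sigma\le\eta_*<u$. Convergence follows as in Theorem 2.3.

If $p=1$ and $k_0=k$, then $Ns/m=\tau-\sigma$, so $\eta=\eta_*$. With $\vartheta=ku/(2(1-ku))$, the equation $\eta=u$ becomes
$$5\vartheta^3+6\vartheta^4+2\vartheta^5=1 .$$
This gives $k\rho'=0.4956\ldots$. At that point $\chi/\eta=k(s+\eta/2)/(1-ks)<0.66$. Therefore $R'=\rho'$. □

### 2.3. Comparison with earlier analyses

**Remark 2.1.** Denote the radii of [12] by $R_0$ and $R_0'$. The bounds given there for the three substeps of (1.4) are
$$s_0=\frac{ku^{1+p}}{(1+p)m},\qquad \zeta_0=\frac{ku\,\big(\frac{2u^p}{1+p}+s_0^p\big)}{2-k_0u^p-k_0s_0^p},\qquad \xi_0=\Big(1+\frac{1+k_0\zeta_0^p}{1-k_0s_0^p}\Big)\zeta_0 .$$
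For $u\le R_0$ we have $s\le s_0<u$. We also have $\zeta<\zeta_0$, because $\gamma_1+\gamma_3\le ku\,(2^{-p}u^p/(1+p)+s^p/2)$. Finally $\xi<\xi_0$, because $\xi\le k_0(s^p+\zeta^p)\zeta/(1-\beta)$. Thus $R>R_0$ for all parameters.

For (1.5), the bound on $z$ in [12] is $(1+b+b^2)s_0$, where $b=(1+k_0s_0^p)/m\ge\tau\ge\sigma$. It exceeds $\eta$, and the last substep is compared as above. Thus $R'>R_0'$.

For $k_0=k$, the inequalities $2\zeta_0(R_0)\le\xi_0(R_0)\le R_0$ give
$$\frac{R_0}\rho\le\Big(\frac{4+2p}{5+p}\Big)^{1/p},$$
which is exponentially small as $p\to0$. The uniqueness statements of [12] remain valid unchanged.

**Remark 2.2.** The orders in Theorems 2.1 and 2.6 cannot be raised. Take $F(t)=t+c|t|^{1+p}$ with small $c>0$, and let $x\downarrow0$. Then $y\sim cp\,x^{1+p}$.

For (1.4) with $p<1$, we have $z\sim-\frac c2(1-p)x^{1+p}$. Hence
$$x^+\sim-c\big((1+p)y^p|z|+|z|^{1+p}\big),$$
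which has exact order $(1+p)^2$. The case $p=1$ follows from Theorem 2.5, applied with the constant $k_0$.

For (1.5), both terms in (2.12) are positive, and $z$ has exact order $(1+p)^2$. Then $x^+\sim c(1+p)y^pz$ has exact order $(1+p)(1+2p)$.

Our last result shows that no analysis confined to rays from $x^*$ can yield Theorem 2.2.

**Proposition 2.1.** *There is an absolute constant $\Lambda$ with the following property. Let $k_0=k$, and require (2.3) only when $y$ lies on the segment $[x^*,x]$. Then no $r\ge\Lambda\,0.96^{1/p}\rho$ is admissible for (1.4) on $\mathbb R^3$ with the maximum norm.*

*Proof.* In this proof, subscripts denote coordinates. Put $\kappa=0.48$ and $\vartheta=\kappa/(1-\kappa)$. Let $x=(1,0,0)$ and
$$F(v)=\big(v_1+\varphi_1(v_1),\ v_2+\varphi_2(v_1),\ v_3+\varphi_3(v_2)\big).$$
Here $\varphi_i(0)=\varphi_i'(0)=0$, and the derivatives $\varphi_i'$ are continuous and piecewise linear. A *tent* will mean a triangular function with base $\varepsilon$.

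On $[0,\infty)$ choose the derivatives with values in $[-\kappa,0]$, as follows:

- $\varphi_1'$ is a tent of height $-\kappa$ centered at $1$;
- $\varphi_2'=-\kappa$ on $[\varepsilon,1-\varepsilon]$, and $\varphi_2'=-1/4$ on $[1,\infty)$;
- $\varphi_3'=-\kappa$ on $[\varepsilon,\infty)$.

These choices determine $y$. As $\varepsilon\to0$,
$$y_1\to-\vartheta,\qquad y_2=\varphi_2'(1)(1-y_1)-\varphi_2(1)\to\kappa-\frac{1+\vartheta}4<0 .$$
On $(-\infty,0]$ let $\varphi_1',\varphi_2',\varphi_3'$ be tents of heights $-\kappa,\kappa,\kappa$, centered at $y_1,y_1,y_2$ respectively. Then $z_1=y_1$. Solving the triangular systems gives
$$z_2\to\tfrac12(\kappa-\tfrac14)(1+\vartheta)+\kappa=0.701\ldots,\qquad x_1^+\to\vartheta^2,\qquad x_2^+\to-\kappa(\vartheta+\vartheta^2),$$
$$x_3^+=\kappa(z_2-x_2^+)-\varphi_3(z_2)\to1.082\ldots$$
Fix $\varepsilon$ so that $x_3^+>1.05$.

Each $\varphi_i'$ is Lipschitz and has oscillation at most $\kappa$ on each closed half-line. Hence there is a constant $L_0$, independent of $p$, such that for $0\le\theta\le1$,
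$$\|F'(v)-F'(\theta v)\|\le\kappa\min\{1,L_0\|v-\theta v\|\}\le\kappa L_0^p\|v-\theta v\|^p .$$
The rescaled map $v\mapsto(r/1.05)F(1.05v/r)$ therefore satisfies the ray condition with constant $k$ whenever $r\ge1.05L_0(\kappa/k)^{1/p}$. Its iteration from $(r/1.05)x$ leaves $\Omega=\bar{\mathbb B}(0,r)$. Since $\rho\ge(2k)^{-1/p}$, we may take $\Lambda=1.05L_0$. □

## 3. Numerical examples

We use the five examples of [12], with the constants given there.

**Example 3.1.** $F(x)=x^3\ln x^2+x^5-x^4$, with $F(0)=0$, on $[-\frac12,\frac52]$. Here $x^*=1$, $p=1$ and $k_0=k=146.6629$.

**Example 3.2.** $F(x)=\frac23x^{3/2}-x$ on $[1,3]$. Here $x^*=\frac94$, $p=\frac12$, $k_0=1$ and $k=2$, so $N=89/75$.

**Example 3.3.** $F(x)=(e^{x_1}-1,\ \frac{e-1}2x_2^2+x_2,\ x_3)$ on the unit ball of $\mathbb R^3$. Here $x^*=0$, $p=1$, $k_0=e-1$ and $k=e$.

**Example 3.4.** $F(x)(s)=x(s)-5\int_0^1st\,x(t)_+^{3/2}dt$ on $C[0,1]$. Here $x^*=0$, $p=\frac12$ and $k_0=k=\frac{15}4$.

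**Example 3.5.** $F(x)(s)=x(s)-3\int_0^1G_1(s,t)\,x(t)_+^{5/4}dt$ on $C[0,1]$, where $G_1(s,t)=\min\{s,t\}-st$. Here $x^*=0$, $p=\frac14$ and $k_0=k=\frac{15}{32}$.

For the two scalar examples, the new radii are the optimal values $\rho$ and $\rho'$. For the others they are $R$ and $R'$. New radii are rounded down and upper bounds are rounded up. The upper bounds concern the class of all operators with the given constants, not the individual equation.

**Table 1.** Radii for method (1.4)

| Example | Radius in [12] | New radius | Upper bound $\rho$ |
|---|---|---|---|
| 3.1 | 0.002917 | 0.004545 | attained |
| 3.2 | 0.038326 | 0.209 | attained |
| 3.3 | 0.184350 | 0.313 | 0.338 |
| 3.4 | 0.007313 | 0.0220 | 0.0256 |
| 3.5 | 0.101198 | 1.59 | 1.98 |

**Table 2.** Radii for method (1.5)

| Example | Radius in [12] | New radius | Upper bound $\rho'$ |
|---|---|---|---|
| 3.1 | 0.001331 | 0.003379 | attained |
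| 3.2 | 0.008795 | 0.148 | attained |
| 3.3 | 0.083613 | 0.260 | 0.264 |
| 3.4 | 0.001689 | 0.0160 | 0.0174 |
| 3.5 | 0.006069 | 0.905 | 1.25 |

## 4. Conclusions

Under the hypotheses of [12], the optimal radius of (1.4) is comparable to that of Newton's method in every nonzero Banach space, uniformly in the Hölder data. On the real line the two radii coincide. The uniform comparison depends on the two-point Hölder condition, and it fails over Banach spaces under conditions along rays. For (1.5) we found the optimal radius on the real line, and in every nonzero Banach space when $p=1$ and $k_0=k$.

We have not determined the exact radius of (1.4) in dimension greater than one. Nor do we claim that $R'$ is within a uniform factor of the optimum for all parameters. The extremal examples for (1.5) and for Theorem 2.4(a) fail by leaving $\Omega$, so larger radii may hold when (2.2) and (2.3) are assumed on a larger domain.
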